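# Estimation of risk contributions with MCMC, uniformly in the confidence level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value-at-risk (VaR) contributions are the expected individual losses given that the total loss equals its VaR. Koike and Minami estimated them by the Metropolis–Hastings (MH) algorithm, and proved asymptotic normality for nonnegative losses with bounded marginal and copula densities. In this study, we construct a proposal distribution for which these restrictions can be removed. For nonnegative losses, the chain is uniformly ergodic under every Gaussian, Student and completely monotone Archimedean copula with a density, and under their survival copulas. For margins with power tails and the standard copula families, we bound its mixing time uniformly in the confidence level and polynomially in the portfolio size $d$. Under the survival Clayton copula, the asymptotic variance is at most $O(d)$ times that of exact independent sampling. We also treat losses of both signs. A change of proposal is necessary: with Pareto margins and a $t_4$-copula, the Gaussian random walk satisfies no $\sqrt N$ central limit theorem once $d\ge4$.

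*Keywords:* Value-at-risk; VaR contributions; Copulas; Metropolis–Hastings algorithm; Uniform ergodicity; Rare events

*JEL Classification:* C58, C63

## 1. Introduction

An institution that holds capital against a portfolio must also decide how much of that capital is due to each exposure. Under the Euler principle with value-at-risk (VaR), the share of an exposure is its expected loss given that the total loss equals the VaR (Tasche 1999). These *VaR contributions* are hard to simulate. The conditioning event has probability zero, and it moves into the tail as the confidence level $p$ approaches one.

Several estimators avoid the bias caused by thickening this event. Fu et al. (2009) use conditional Monte Carlo, and Koike et al. (2022) use integration by parts. Koike and Minami (2019) simulate the conditional distribution by Markov chain Monte Carlo (MCMC), specifically the Metropolis–Hastings (MH) algorithm. Koike and Hofert (2020) extend that approach to other samplers and allocations.

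The main theorem of Koike and Minami gives uniform ergodicity and a central limit theorem (CLT) for nonnegative losses with bounded marginal and copula densities. It excludes copulas with lower tail dependence, and its rate can deteriorate like a high power of the VaR. For losses of both signs, they verify the CLT only for the multivariate $t$-distribution.

General theory describes independence samplers through the ratio of target to proposal (Mengersen and Tweedie 1996; Deligiannidis and Lee 2018), but it does not supply a proposal that controls this ratio. Error bounds that remain uniform in the tail are known for the different problem of estimating the tail probability of a sum. See Asmussen and Kroese (2006) and Gudmundsson and Hult (2014) for independent losses, and Kortschak and Hashorva (2013) and Cossette et al. (2019) for dependent ones. We know of no such bound for sampling the copula models below given the value of the sum.

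In this paper, we propose an independent proposal distribution and prove the following.

1. For nonnegative losses, uniform ergodicity and the CLT hold under all Gaussian, Student and completely monotone Archimedean copulas and their survival copulas. The marginal densities may be unbounded at zero (Theorems 5.1 and 5.2).
2. For margins with power tails, the mixing time has a bound that is **independent of $p\in[1/2,1)$ and polynomial in $d$** (Theorem 5.4, our main result). This covers the Gaussian, Student, Clayton and Gumbel families and their survival copulas. The bound is $O(d)$ for the survival Clayton copula.
3. For losses of both signs with power tails, the CLT holds under these copulas whenever the margins have finite means. A uniform polynomial bound holds when the left tail of the total loss is not much heavier than its right tail (Theorem 5.5).

Our proposal combines two known devices. The first is to simulate the model given that one loss is large, as in Blanchet and Rojas-Nandayapa (2011) and Arbenz et al. (2014). The second is to let the sum constraint determine a large loss, as in Asmussen and Kroese (2006) and Asmussen (2018). Our contribution is to show that the combination dominates the target pointwise, and to control the domination constant through an isoperimetric inequality for the copula.

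Section 2 sets up the allocation problem. Section 3 reviews the MH estimator and determines the limits of the existing conditions. Section 4 presents the method, Section 5 contains the main results, and Section 6 concludes. Appendix A verifies our conditions for the copula families.

## 2. Capital allocation problem

Let $X=(X_1,\dots,X_d)$, $d\ge2$, be a vector of losses with sum $S$ and joint density
$$
f(x)=c\big(F_1(x_1),\dots,F_d(x_d)\big)\prod_{j=1}^d f_j(x_j),\qquad x\in I^d .
$$
Here $I=(0,\infty)$ (*pure losses*) or $I=\mathbb R$ (*profits and losses*, P&L). The copula density $c$ is positive and finite on $(0,1)^d$. Each $f_j$ is positive and finite on $I$ and zero elsewhere. We write $\bar F_j=1-F_j$ and $U_j=F_j(X_j)$. The vector $x_{-j}$ is $x$ without its $j$th coordinate, and $(s,x_{-j})$ has $s$ in position $j$.

On the hyperplane $\mathcal H_v=\{x:\sum_jx_j=v\}$, let $dx$ be the Lebesgue measure of $x_{-j}$; it does not depend on $j$. The density of $S$ is $f_S(v)=\int_{\mathcal H_v}f(x)\,dx$.

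Fix $p\in(0,1)$ and put $v=v_p=\mathrm{VaR}_p(S)$, so that $\mathbb P(S>v)=1-p$. We assume $v>0$, which can be arranged by a translation. As in Koike and Minami (2019), $v$ is treated as known. When $f_S(v)<\infty$, the target density and the VaR contributions are
$$
\pi(x)=\frac{f(x)}{f_S(v)}\quad\text{on }\mathcal S_v=\mathcal H_v\cap I^d,\qquad
\mathrm{AC}=\mathbb E[X\mid S=v]=\int x\,\pi(x)\,dx .
$$

For a random variable $\xi$ whose density is positive on an interval, define its *local scale*
$$
\omega_\xi=F_\xi(1-F_\xi)/f_\xi ,
$$
and put $\omega_j=\omega_{X_j}$. Thus $1/\omega_j$ is the derivative of $\log(F_j/\bar F_j)$.

## 3. MCMC estimators

### 3.1. A brief review of the MH estimator

Let $q(x,y)$ be a proposal density on $\mathcal H_v$. Candidates outside $\mathcal S_v$ are rejected. The MH kernel is $K(x,dy)=k(x,y)\,dy+\{1-a(x)\}\delta_x(dy)$, where
$$
k(x,y)=\min\{q(x,y),\ \pi(y)q(y,x)/\pi(x)\},\qquad a(x)=\int_{\mathcal S_v}k(x,y)\,dy .
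$$
The MH estimator is the path average $\widehat{\mathrm{AC}}_N=N^{-1}\sum_{n=1}^NX^{(n)}$. We say that the CLT holds if $\sqrt N(\widehat{\mathrm{AC}}_N-\mathrm{AC})$ converges in law to some $\mathcal N(0,\Sigma)$.

The next lemma is standard. Its hypothesis also appears in a remark of Koike and Minami.

**Lemma 3.1.** *Suppose that $q(x,y)\ge\pi(y)/\tau$ for all $x,y\in\mathcal S_v$. Then the following hold for every initial value.*

(a) *$\|K^n(x,\cdot)-\pi\|_{\rm TV}\le(1-1/\tau)^n$.*

(b) *The estimator is strongly consistent if $\pi$ has a finite mean. If $\pi$ has finite second moments, the CLT holds with $\Sigma\preceq2\tau\,\mathrm{Var}(X\mid S=v)$.*

(c) *For pure losses, $\mathbb E\|\widehat{\mathrm{AC}}_N-\mathrm{AC}\|^2\le4\tau v^2/N$ for all $N$.*

*Proof.* Since $k(x,y)\ge\pi(y)/\tau$, we can write $K=\tau^{-1}\pi+(1-1/\tau)\tilde K$ with a Markov kernel $\tilde K$ that preserves $\pi$. Hence $K^n-\pi=(1-1/\tau)^n(\tilde K^n-\pi)$, which gives (a).

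From every initial value, a uniformly ergodic chain obeys the strong law for integrable functions and the CLT for square-integrable ones. The limiting variance is the sum of the stationary autocovariances over all integer lags (Roberts and Rosenthal 2004, Theorem 23; Meyn and Tweedie 2009, Chapter 17). The lag-$n$ autocorrelations are at most $(1-1/\tau)^{|n|}$, so (b) follows.

For pure losses, $\|x-\mathrm{AC}\|^2\le2v^2$. Therefore $|\mathbb E\langle X^{(m)}-\mathrm{AC},X^{(n)}-\mathrm{AC}\rangle|\le2v^2(1-1/\tau)^{|m-n|}$, and summing gives (c). ∎

Thus $\tau$ controls both the mixing time and the loss of efficiency relative to independent sampling from $\pi$.

### 3.2. Choice of the proposal distribution

Koike and Minami prove the CLT for pure losses under three conditions:

- (C1) $\epsilon=\inf_{x,y\in\mathcal S_v}q(x,y)>0$;
- (C2) each $f_j$ is positive and bounded on $[0,v]$;
- (C3) $c$ is positive and bounded on $\prod_jF_j([0,v])$.

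Their proof gives $\tau=\sup\pi/\epsilon$. We first determine how far (C2) and (C3) can be relaxed. For independent proposals, the criterion below is the finite-variance criterion of Deligiannidis and Lee (2018).

**Proposition 3.2.** *Consider pure losses with $f_S(v)<\infty$, and assume (C1). The CLT holds if*
$$
\int\|x-\mathrm{AC}\|^2\pi(x)^2\,dx<\infty. \tag{1}
$$
*If $q$ is also bounded above, then (1) is necessary.*

*Proof.* The MH chain is irreducible and aperiodic, and so Harris ergodic (Tierney 1994, Corollary 2). The validity of the CLT therefore does not depend on the initial law (Meyn and Tweedie 2009, Proposition 17.1.6). Let $h$ be a linear functional of $x-\mathrm{AC}$.

Choose $m>0$ such that $D=\{\pi\ge m\}$ has positive volume. For $\phi\in L^2(\pi)$, let $\phi_D$ be its Lebesgue average over $D$. Since $\pi(x)k(x,y)\ge\epsilon\min\{\pi(x),\pi(y)\}$,
$$
\mathcal E(\phi):=\frac12\iint\pi(x)k(x,y)\{\phi(x)-\phi(y)\}^2dx\,dy\ \ge\ \frac{\epsilon|D|}2\int\min(\pi,m)(\phi-\phi_D)^2dx .
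$$
Under (1), $\int h^2\pi^2/\min(\pi,m)\,dx$ is finite. The Cauchy–Schwarz inequality then gives $(\int h\phi\,\pi\,dx)^2\le C\mathcal E(\phi)$ for all $\phi$. This is the sufficient condition of Kipnis and Varadhan (1986) for the CLT of a stationary, ergodic and reversible chain.

Conversely, for a stationary, irreducible and aperiodic chain with holding probability $1-a<1$, the CLT for $h$ implies $\int h^2(1-a)a^{-1}\pi\,dx<\infty$ (Brown et al. 2026, Theorem 2.5). Since $a(x)\le\sup q/\pi(x)$, this implies (1). ∎

**Example 1 (The CLT can fail).** Take Pareto margins $\bar F_j(x)=(1+x/s_j)^{-\kappa_j}$ and a $t_\nu$-copula with correlation matrix $P$. If $y_j$ denotes the $t_\nu$-quantile of $u_j$, then
$$
c(u)\propto(1+y^{\top}P^{-1}y/\nu)^{-(\nu+d)/2}\prod_j(1+y_j^2/\nu)^{(\nu+1)/2}.
$$
Theorems 5.1 and 5.2 below show that $f_S(v)<\infty$.

Consider the box $x_{-d}\in[r,2r]^{d-1}$ as $r\downarrow0$. There $|y_j|\asymp r^{-1/\nu}$ for $j<d$, and $y_d$ is bounded, so $\pi\asymp r^{2+1/\nu-d}$. Since AC is not a vertex of the simplex, the box contributes an amount of order $r^{3+2/\nu-d}$ to (1). Summing over dyadic $r$ shows that (1) fails when $d\ge3+2/\nu$. Neither the Gaussian random walk nor the uniform proposal then satisfies the CLT.

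**Example 2 (The rate can degenerate).** For i.i.d. Pareto losses with index $\kappa$, conditions (C2) and (C3) hold. We have $f_S(v)\le df_1(v/d)\le d^{\kappa+2}f_1(v)$, and so $\sup\pi\ge f_1(0+)^{d-1}d^{-\kappa-2}$. Every proposal has $\epsilon\le1/|\mathcal S_v|=(d-1)!\,v^{1-d}$. Hence $\sup\pi/\epsilon$ grows at least like $v^{d-1}$ as $p\to1$.

## 4. The proposed method

### 4.1. Assumptions and setup

**Assumption 1.** (i) The density $f$ can be evaluated. (ii) The law of $U_{-j}$ given $U_j$ can be simulated. (iii) The integrals $\int_t^1c(s,u_{-j})\,ds$, $0\le t<1$, are finite and can be evaluated.

Parts (ii) and (iii) ask for more than Koike and Minami do, but they hold for the usual families. The integrals are given by the $(d-1)$th derivative of the generator for Archimedean copulas, and by univariate distribution functions for Gaussian and $t$-copulas.

For $y\ge0$, let $\eta_j(y)=\min\{1,2\bar F_j(y)\}$. With $u_i=F_i(x_i)$, define
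$$
G_j(x_{-j};y)=\prod_{i\ne j}f_i(x_i)\int_{1-\eta_j(y)}^1c(s,u_{-j})\,ds
$$
on $I^{d-1}$, and set it to zero elsewhere. This is the density of $X_{-j}$ on the event $\{U_j>1-\eta_j(y)\}$. It is nonincreasing in $y$ and integrates to $\eta_j(y)$.

Choose thresholds $b_j>0$ with $\sum_jb_j=v/2$. The default is $b_j=v/(2d)$. Our proposal is the probability density
$$
g(x)=\frac1Z\sum_{j=1}^dG_j(x_{-j};b_j),\quad x\in\mathcal H_v,\qquad\text{where}\quad Z=\sum_{j=1}^d\eta_j(b_j). \tag{2}
$$

### 4.2. The MH estimator of VaR contributions

**Algorithm 1.** Fix $N$ and $X^{(0)}\in\mathcal S_v$. For $n=0,\dots,N-1$:

1. Select the index $j$ with probability $\eta_j(b_j)/Z$.
2. Draw $U_j$ uniformly from $(1-\eta_j(b_j),1)$, and draw $U_{-j}$ from the copula given $U_j$.
3. Set $X^*_i=F_i^{-1}(U_i)$ for $i\ne j$, and $X_j^*=v-\sum_{i\ne j}X_i^*$.
4. Set $X^{(n+1)}=X^*$ with probability $\min\{1,f(X^*)g(X^{(n)})/(f(X^{(n)})g(X^*))\}$. Otherwise set $X^{(n+1)}=X^{(n)}$.

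Return $\widehat{\mathrm{AC}}_N$.

Counting univariate evaluations and draws as single operations, an iteration costs $O(d)$ for Clayton copulas. It costs $O(d^2)$ for Gaussian and $t$-copulas once $P$ has been factorized.

## 5. Consistency and asymptotic normality

Instead of bounding $c$, we compare it with its own integral along one coordinate. For $s\in(0,1)$, let
$$
\ell(s)=\max_j\ \sup_{u_{-j}}\ \frac{s(1-s)\,c(s,u_{-j})}{\int_{(2s-1)_+}^1c(r,u_{-j})\,dr}.
$$
If $x_j\ge y$, then $(2u_j-1)_+\ge1-\eta_j(y)$. Also $\omega_j(x_j)f_j(x_j)=u_j(1-u_j)$. Hence
$$
\omega_j(x_j)f(x)\le\ell(F_j(x_j))\,G_j(x_{-j};y)\qquad\text{for }x\in I^d,\ x_j\ge y\ge0. \tag{3}
$$
Put $I_j=[b_j,v]$ for pure losses and $I_j=[b_j,\infty)$ for P&L.

**Theorem 5.1.** *Suppose that, for some $\epsilon>0$ and $L<\infty$ and for all $j$,*

- (D1) *$q(x,y)\ge\epsilon g(y)$ for $x,y\in\mathcal S_v$;*
- (D2) *$\inf_{I_j}\omega_j>0$;*
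- (D3) *$\ell\le L$ on $F_j(I_j)$.*

*Then $f_S(v)<\infty$, and Lemma 3.1 applies with*
$$
\tau=\frac{LZ}{\epsilon Wf_S(v)},\qquad\text{where}\quad W=\inf_{x\in\mathcal S_v}\sum_{j:\,x_j\ge b_j}\omega_j(x_j)>0 .
$$

*Proof.* Let $x\in\mathcal S_v$. Since $\sum_jb_j<v$, at least one index has $x_j\ge b_j$, and every such index has $x_j\in I_j$. Thus $W>0$ by (D2). Summing (3) over these indices with $y=b_j$ gives $Wf(x)\le LZg(x)$. Integration shows that $f_S(v)<\infty$, and (D1) gives $q(x,y)\ge\pi(y)/\tau$. ∎

Condition (D1) holds for Algorithm 1 with $\epsilon=1$, and for any mixture that gives $g$ the weight $\epsilon$. For pure losses, (D2) holds whenever $f_j$ is locally bounded on $(0,\infty)$, and (D3) holds whenever $\ell$ is locally bounded on $(0,1)$. For P&L, (D2) means that the hazard rate is bounded on $I_j$.

### 5.1. Conditions on the copula and the margins

For bounds that are uniform in $p$, we use the following conditions, with constants $L,\kappa,A,H\ge1$.

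- (U1) The density $c$ is continuous, and $\ell\le L$ on $(0,1)$.
- (U2) Each $f_j$ is continuous on $I$, and $x/\kappa\le\omega_j(x)\le A\max(|x|,\gamma)$ for $x\in I$. For pure losses, $\gamma=0$. For P&L, $\gamma>0$ and $F_j(\gamma)\ge1/2$ for all $j$.
- (U3) If $U'$ is an independent copy of $U$, then every bounded $C^1$ function $\varphi$ on $(0,1)^d$ satisfies
$$
\mathbb E|\varphi(U)-\varphi(U')|\le H\,\mathcal D(\varphi),\qquad \mathcal D(\varphi):=\mathbb E\sum_jU_j(1-U_j)|\partial_j\varphi(U)| .
$$

Condition (U3) is an isoperimetric inequality of Cheeger type in logit coordinates; compare Bobkov and Houdré (1997).

Condition (U2) describes power tails. For a Pareto margin, $x/\omega_j(x)=\kappa_j(1-w)/(1-w^{\kappa_j})$ with $w=s_j/(s_j+x)$. This lies between $1$ and $\kappa_j$, whatever the scale $s_j$. Student and skew-$t$ margins satisfy (U2) because $\omega_j(x)\asymp1+|x|$.

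We next recall the construction of Marshall and Olkin (1988). Let $(V_1,\dots,V_d)$ be any positive random vector, and put $\psi_j(t)=\mathbb Ee^{-tV_j}$. Let $E_1,\dots,E_d$ be i.i.d. standard exponential variables independent of it. A *frailty copula* is the law of a vector whose $j$th coordinate is either $\psi_j(E_j/V_j)$ or $1-\psi_j(E_j/V_j)$. Taking all $V_j$ equal gives every completely monotone Archimedean copula and its survival copula.

For Gaussian and $t$-copulas, we assume that $P$ is nonsingular and put $\sigma^2=\min_j1/(P^{-1})_{jj}$. Constants $C$ depend only on their subscripts.

**Theorem 5.2 (Sufficient conditions on the copula).** *For every frailty copula, $\ell$ is locally bounded on $(0,1)$. Moreover, (U1) and (U3) hold with the following constants.*

| Copula | $L$ | $H$ |
|---|---|---|
| Clayton or survival Clayton, $\theta>0$ | $2+\theta$ | $C_\theta$ |
| Gumbel or survival Gumbel, $\theta>1$ | $2+\theta$ | $C_\theta\,d$ |
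| Gaussian | $C/\sigma$ | $Cd$ |
| Student, $\nu>0$ | $C_\nu\sqrt d/\sigma$ | $C_\nu$ |

The proof is in Appendix A.

Consequently, for pure losses with locally bounded marginal densities, Algorithm 1 is uniformly ergodic, consistent and asymptotically normal under every frailty, Gaussian or $t$-copula. This includes Example 1. It also includes the survival Gumbel copula, which is excluded by the condition $\mathbb EV^d<\infty$ of Koike and Minami.

From now on we consider Algorithm 1 under (U1) and (U2). Under (D1), all bounds on $\tau$ are divided by $\epsilon$. On $\mathcal S_v$, the coordinates with $x_j\ge b_j$ sum to at least $v/2$, so $W\ge v/(2\kappa)$. Lemma 3.1 therefore applies with
$$
\tau(p)=\frac{2\kappa LZ}{vf_S(v)}. \tag{4}
$$

Integrating $f_j/\bar F_j\le1/\omega_j\le\kappa/x$, and $1/\omega_j\ge1/(Ax)$ for $x\ge\gamma$, gives two tail bounds. For $x>0$ and $r\ge1$,
$$
\bar F_j(x)\le r^\kappa\bar F_j(rx), \tag{5}
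$$
$$
\bar F_j(rx)\le2r^{-1/A}\bar F_j(x)\qquad\text{if }x\ge\gamma\text{ and }F_j(x)\ge1/2. \tag{6}
$$
It remains to bound $f_S(v)$ from below.

**Lemma 5.3.** *Under (U1) and (U2), $f_S$ is continuous on $(0,\infty)$. Suppose also that (U3) holds and $p\ge1/2$. If $\chi_n$ are continuous probability densities on $\mathbb R$ supported in $[v,v+1/n]$, then*
$$
1-p\le H\liminf_{n\to\infty}\mathbb E\Big[\chi_n(S)\sum_j\omega_j(X_j)\Big].
$$

*Proof.* For $s>0$, splitting according to the largest coordinate gives
$$
f_S(s)=\sum_j\int f(x)1_{[x_j>\max_{i\ne j}x_i]}\,dx_{-j},\qquad x_j=s-\sum_{i\ne j}x_i .
$$
At any given $s$, the integrand is continuous in $s$ for almost every $x_{-j}$. Where it is nonzero we have $x_j\ge s/d$, so by (3) it is at most $(\kappa Ld/s)\,G_j(x_{-j};0)$. Dominated convergence proves continuity.

Now apply (U3) to
$$
\varphi_n(u)=\int_{-\infty}^{\sum_jF_j^{-1}(u_j)}\chi_n(s)\,ds .
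$$
We have $U_j(1-U_j)\,\partial_j\varphi_n(U)=\chi_n(S)\omega_j(X_j)$. Since $\varphi_n(U)\to1_{[S>v]}$ boundedly, the left side of (U3) tends to $2p(1-p)\ge1-p$. ∎

### 5.2. Case of pure losses

**Theorem 5.4.** *Consider pure losses satisfying (U1) and (U2).*

(i) *If (U3) holds, then for every $p\in[1/2,1)$,*
$$
\tau(p)\le2\kappa ALH\,\frac Z{1-p}. \tag{7}
$$
*With the default thresholds,*
$$
\sup_{1/2\le p<1}\tau(p)\le\tau^*:=2\kappa ALH\,(2d)^{\kappa+1}.
$$
*Hence, at every such level and from every initial value, the CLT holds and*
$$
\Sigma\preceq2\tau^*\,\mathrm{Var}(X\mid S=v),\qquad
\frac{\mathbb E\|\widehat{\mathrm{AC}}_N-\mathrm{AC}\|^2}{\mathrm{VaR}_p(S)^2}\le\frac{4\tau^*}N\quad(N\ge1).
$$

(ii) *Without (U3), the default thresholds give, for every $\alpha\in(0,1/4]$,*
$$
\frac1\alpha\int_{1-2\alpha}^{1-\alpha}\tau(p)\,dp\le4\kappa(1+A)L\,(2d)^{\kappa+1}\log(4d).
$$

*Proof.* (i) By (U2), $\sum_j\omega_j(X_j)\le AS$. Lemma 5.3 then gives $1-p\le AHvf_S(v)$, and (7) follows from (4).

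Since $X_j\le S$, we have $\bar F_j(v)\le1-p$. With the default thresholds, (5) gives
$$
Z\le2\sum_j\bar F_j\big(v/(2d)\big)\le(2d)^{\kappa+1}(1-p). \tag{8}
$$
The remaining claims follow from Lemma 3.1.

(ii) Inequality (8) does not use (U3). Combining it with (4) and substituting $dp=f_S(v)\,dv$, we obtain
$$
\frac1\alpha\int_{1-2\alpha}^{1-\alpha}\tau(p)\,dp\le4\kappa L(2d)^{\kappa+1}\log\frac{v_{1-\alpha}}{v_{1-2\alpha}} .
$$
Put $x=v_{1-2\alpha}$ and $r=(4d)^A$. Then $\bar F_j(x)\le2\alpha\le1/2$, and (6) gives
$$
\mathbb P(S>drx)\le\sum_j\bar F_j(rx)\le\alpha .
$$
Thus $v_{1-\alpha}/v_{1-2\alpha}\le dr\le(4d)^{1+A}$. ∎

**Example 3 (A linear bound for the survival Clayton copula).** Let $1-U_j=\psi(E_j/V)$, where $\psi(t)=(1+t)^{-1/\theta}$ and $V\sim\mathrm{Gamma}(1/\theta,1)$. The margins may be inhomogeneous, subject to (U2). Choose the thresholds so that $\bar F_j(b_j)$ has a common value $\zeta$. Then $Z\le2d\zeta$.

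Define $t$ by $\psi(t)=4^{-\kappa}\zeta$. By (5), $E_j>Vt$ implies $X_j>4b_j$. Conditionally on $V\le1/(4t)$, the variable $\sum_jb_j1_{[X_j\le4b_j]}$ therefore has mean at most $v/8$. With conditional probability at least $1/2$ it is less than $v/4$, and then $S>v$. Hence
$$
1-p\ge\tfrac12\,\mathbb P\Big(V\le\frac1{4(1+t)}\Big)\ge\frac{\psi(t)}{C_\theta}.
$$
Now (7) and Theorem 5.2 give
$$
\sup_{1/2\le p<1}\tau(p)\le C_{\theta,\kappa,A}\,d .
$$
This covers the Pareto–survival Clayton model of Koike and Minami in every dimension.

**Remark 1 (Sharpness).** For i.i.d. Pareto losses with index $\kappa\ge1$, one can take $A=L=1$. One can also take $H=2$, by applying (10) below to each coordinate.

Use the default thresholds and let $p\to1$. The standard relations $1-p\sim d\bar F_1(v)$ and $f_S(v)\sim df_1(v)$ give $Z/(1-p)\to2(2d)^\kappa$. At the centre of the simplex they give $\pi/g=f_1(v/d)/f_S(v)\to d^\kappa$. In this model, (7) therefore matches the best constant in Lemma 3.1 up to a factor depending only on $\kappa$.

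### 5.3. Case of profits and losses

Large losses can now be offset by large profits. We measure the imbalance between the two tails of $S$ by
$$
B=\mathbb P(|S|>v)/\mathbb P(S>v).
$$

**Theorem 5.5.** *Consider P&L satisfying (U1) and (U2).*

(i) *Algorithm 1 is uniformly ergodic for every $v>0$. If $\mathbb EX_j^+<\infty$ for all $j$, then $\pi$ has finite second moments, the estimator is strongly consistent, and the CLT holds.*

(ii) *Suppose that (U3) holds, $p\ge1/2$ and $v\ge\gamma$. With the default thresholds,*
$$
\tau(p)\le T^{\kappa+A+2},\qquad\text{where}\quad T=32\kappa ALHBd .
$$

*Proof.* (i) Uniform ergodicity follows from (4). If $x_j\ge4^A\gamma$, then (6) gives $2\bar F_j(x_j)\le\bar F_j(4^{-A}x_j)$. Using (3) with $y=x_j$,
$$
x_j^2f(x)\le\kappa Lx_j\int_{4^{-A}x_j}^\infty f(s,x_{-j})\,ds\le4^A\kappa L\int_0^\infty sf(s,x_{-j})\,ds .
$$
The right side integrates over $x_{-j}$ to $4^A\kappa L\,\mathbb EX_j^+$. Thus each $x_j^+$ belongs to $L^2(\pi)$. Since $\sum_j|x_j|\le2\sum_jx_j^+$ on $\mathcal S_v$, Lemma 3.1(b) applies.

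(ii) By (3), $x_jf(x)\le\kappa LG_j(x_{-j};y)$ for $x_j\ge y>0$. Integrating first in $x_j$ shows that, for every integrable $\chi\ge0$,
$$
\mathbb E\big[\chi(S)X_j1_{[X_j\ge y]}\big]\le2\kappa L\bar F_j(y)\int\chi(s)\,ds . \tag{9}
$$

We first bound $Z$. Take $\chi=1_{[-v,v]}$ and $y=y_0:=8\kappa Lv$ in (9). This gives $\mathbb P(|S|\le v,\,X_j\ge y_0)\le\bar F_j(y_0)/2$, and so $\bar F_j(y_0)\le2B(1-p)$. By (5),
$$
Z\le4dB(16\kappa Ld)^\kappa(1-p)\le4dB\,T^\kappa(1-p).
$$

We next bound $f_S(v)$. Put $y_1=T^Ay_0$, so that $\bar F_j(y_1)\le4B(1-p)/T$ by (6). On $\{S\ge0\}$,
$$
\sum_j\omega_j(X_j)\le A\Big(d\gamma+2\sum_jX_j^+\Big)\le A\Big(3dy_1+2\sum_jX_j1_{[X_j\ge y_1]}\Big).
$$
Lemma 5.3 and (9) now yield
$$
1-p\le3AHd\,y_1f_S(v)+\frac{16\kappa ALHBd}{T}(1-p).
$$
The last term equals $(1-p)/2$. Therefore
$$
1-p\le48\kappa ALHd\,T^Avf_S(v)\le\tfrac32T^{A+1}vf_S(v).
$$
Substituting both bounds in (4) gives $\tau(p)\le12\kappa LBd\,T^{\kappa+A+1}\le T^{\kappa+A+2}$. ∎

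**Example 4.** Part (i) covers all Student or skew-$t$ margins with more than one degree of freedom, joined by any copula in the table of Theorem 5.2. This includes the non-elliptical P&L models that Koike and Minami study numerically. For the multivariate $t$-distribution, it requires $\nu>1$ in place of their $\nu>2$.

If the margins are symmetric about zero and the copula is Gaussian or Student, then $B=2$, whatever the signs of the correlations.

For identical symmetric margins and the survival Clayton copula, put $w=\bar F_1(v/d)$. Then $\mathbb P(S<-v)\le dw$, while $\mathbb P(S>v)\ge\psi(d\psi^{-1}(w))\ge d^{-1/\theta}w$. Hence $B\le1+d^{1+1/\theta}$.

In both cases, the bound in (ii) is free of $p$ and polynomial in $d$ and, where it occurs, in $1/\sigma$.

## 6. Concluding remarks

With the proposal (2), the MH estimator of VaR contributions needs neither bounded densities nor bounded support. For power-tailed margins and the standard copulas, its efficiency relative to exact sampling stays bounded below as $p\to1$ and decreases at most polynomially in $d$.

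Our results are theoretical, and the constants have not been optimized. The uniform bounds do not cover lognormal or lighter tails, although Theorem 5.1 applies to such pure losses at each fixed level. The error from estimating $v$ is not included. By Remark 1, a general minorization bound whose exponent is free of $\kappa$ would require a different proposal.

## Appendix A. Proof of Theorem 5.2

For a generator $\psi$, put
$$
\beta(t)=\frac{t|\psi'(t)|}{\psi(t)\{1-\psi(t)\}},\qquad t>0 .
$$
Write $a=1/\theta$. For the Clayton generator $(1+t)^{-a}$, we have $\beta(t)=a(1-w)/(1-w^a)$ with $w=1/(1+t)$, which lies between $1$ and $a$. For the Gumbel generator $e^{-t^a}$, we have $\beta(t)=at^a/(1-e^{-t^a})$, which is increasing and at least $a$.

For Gaussian and $t$-copulas, write $U_j=F_0(Y_j)$ with $Y$ multivariate normal or Student. Put $\omega_0=\omega_{Y_1}$. The usual tail estimates give $\omega_0(y)\asymp(1+|y|)^{-1}$ in the normal case and $\omega_0(y)\asymp1+|y|$ in the Student case. The implied constants depend at most on $\nu$.

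### A.1. Bounds on $\ell$

*Frailty copulas.* The density is $c(u)=\mathbb E\prod_jc_j(u_j\mid V_j)$. Dropping the index on $V_j$ and $\psi_j$,
$$
c_j(s\mid V)=Ve^{-Vt}/|\psi'(t)|,
$$
where $t=\psi^{-1}(s)$ or $t=\psi^{-1}(1-s)$ according to the type of the coordinate. Since $Ve^{-Vt}\le1/(et)$, the density $c$ is finite and continuous. By conditional independence, it suffices to bound the ratio
$$
\frac{s(1-s)\,c_j(s\mid V)}{\mathbb P(U_j>(2s-1)_+\mid V)}
$$
uniformly in $V$.

If $U_j=\psi(E_j/V)$, the denominator is at least $1-e^{-Vt}\ge Vte^{-Vt}$. The ratio is then at most $1/\beta(t)$.

If $U_j=1-\psi(E_j/V)$, the denominator is $e^{-Vt_0}$, where $t_0\in[0,t)$ solves $\psi(t_0)=\min\{1,2\psi(t)\}$. The ratio is then at most
$$
\frac{t}{e(t-t_0)\beta(t)} .
$$
Both bounds are continuous in $s$, so $\ell$ is locally bounded.

For the Clayton and Gumbel generators, $\lambda(t)=t|\psi'(t)|/\psi(t)$ is increasing and at most $\beta(t)$. If $t_0>0$, then
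$$
\log2=\int_{t_0}^t\frac{\lambda(r)}r\,dr\le\beta(t)\,\frac{t-t_0}{t_0}.
$$
Thus $t/(t-t_0)\le1+\beta(t)/\log2$, and this also holds when $t_0=0$. For both types of coordinate we obtain $\ell\le1+1/\inf\beta\le2+\theta$.

*Gaussian and $t$-copulas.* Given $Y_{-j}=y_{-j}$, the variable $Y_j$ has a density $\rho(\cdot-\mu)$, where $\rho$ is even and decreasing on $[0,\infty)$. Put $y=F_0^{-1}(s)$ and $y_0=F_0^{-1}((2s-1)_+)\in[-\infty,y)$. The ratio defining $\ell$ equals
$$
\frac{\omega_0(y)\rho(y-\mu)}{\int_{y_0}^\infty\rho(r-\mu)\,dr}.
$$

Suppose first that $\mu\le y_0$. Then $y>0$, and by monotonicity the ratio is at most $\omega_0(y)/(y-y_0)$. This function of $y$ is continuous on $(0,\infty)$ and tends to zero at $0$. It has a finite limit at infinity, because $y-y_0\sim(\log2)/y$ in the normal case and $y_0\sim2^{-1/\nu}y$ in the Student case. It is therefore bounded.

Suppose next that $\mu>y_0$. Then the denominator is at least $1/2$. In the normal case, $\omega_0$ is bounded and $\rho\le1/\sigma$, which gives $L=C/\sigma$.

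In the Student case, put $Q=y_{-j}^\top(P_{-j,-j})^{-1}y_{-j}$. The conditional law is Student with $\nu+d-1$ degrees of freedom and squared scale at least $\sigma^2(\nu+Q)/(\nu+d-1)$. Also $\mu^2\le Q$ by the Cauchy–Schwarz inequality. Every standard Student density is at most $1$, and $|r|\rho(r)\le1/2$ by unimodality. Hence
$$
(1+|y|)\rho(y-\mu)\le\tfrac12+(1+|\mu|)\rho(0)\le C_\nu\sqrt d/\sigma ,
$$
which gives the stated $L$.

### A.2. Bounds on $H$

For independent copies $\xi,\xi'$ of a real random variable and a $C^1$ function $\phi$,
$$
\mathbb E|\phi(\xi)-\phi(\xi')|\le2\int|\phi'|F_\xi(1-F_\xi)=2\,\mathbb E[\omega_\xi(\xi)|\phi'(\xi)|]. \tag{10}
$$
If $\xi$ has a log-concave density, then $\min(F_\xi,1-F_\xi)\le\sqrt{3\,\mathrm{Var}\,\xi}\;f_\xi$ (Bobkov 1999, Proposition 4.1). In that case
$$
\omega_\xi\le\sqrt{3\,\mathrm{Var}\,\xi}. \tag{11}
$$
For a positive variable $R$, we also have $\omega_R(r)/r=\omega_{\log R}(\log r)$.

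Each of our copulas has a representation $U=\Psi(R\Theta)$, where $\Psi$ acts coordinatewise and $R>0$ is independent of $\Theta$. Put $\phi=\varphi\circ\Psi$, and let $(R',\Theta')$ be an independent copy of $(R,\Theta)$. Let $(R_0,R_0')$ be a pair independent of these four variables, each member of which has density at most $2f_R$.

Pass from $R\Theta$ to $R'\Theta'$ through $R_0\Theta$ and $R_0'\Theta'$. Applying the density bound and (10) to the first and last steps gives
$$
\mathbb E|\varphi(U)-\varphi(U')|\le8\Delta_1+\Delta_0, \tag{12}
$$
where
$$
\Delta_1=\mathbb E\Big[\omega_R(R)\sum_j|\Theta_j|\,|\partial_j\phi(R\Theta)|\Big],\qquad
\Delta_0=\mathbb E|\phi(R_0\Theta)-\phi(R_0'\Theta')| .
$$
We bound both terms by multiples of $\mathcal D(\varphi)$. In doing so we use that the law of $(R_0,\Theta)$ is at most twice that of $(R,\Theta)$.

*Archimedean copulas.* Condition (U3) is invariant under $u_j\mapsto1-u_j$, so survival copulas need no separate treatment. Following McNeil and Nešlehová (2009), let $\Psi$ apply $\psi$ to each coordinate and let $\Theta$ be uniform on the unit simplex. Put $R=\Gamma/V$, where $\Gamma\sim\mathrm{Gamma}(d,1)$ is independent of $V$. Since $R\Theta_j\le R$,
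$$
\Delta_1\le J\,\mathcal D(\varphi),\qquad J:=\sup_{0<t\le r}\beta(t)\,\omega_R(r)/r .
$$

Let $m$ be a median of $V$, and let $V_0$ have the law of $V$ given $V\ge m$. Take $R_0=\Gamma_0/V_0$ and $R_0'=\Gamma_0'/V_0$, with independent copies $\Gamma_0,\Gamma_0'$ of $\Gamma$. Given $V_0$, the $2d$ coordinates of $\Psi(R_0\Theta)$ and $\Psi(R_0'\Theta')$ are i.i.d. with distribution function $e^{-V_0\psi^{-1}(s)}$. Their local scale at $s=\psi(t)$ is
$$
\frac{1-e^{-V_0t}}{V_0}\,|\psi'(t)|\le\min(t,1/m)\,|\psi'(t)|\le2e\,s(1-s).
$$
For $t\le1/m$, the last inequality holds because $t|\psi'(t)|\le1-\psi(t)$ by convexity, and $\psi(t)\ge e^{-1}\mathbb P(V\le m)\ge1/(2e)$. It extends to $t>1/m$ because $|\psi'|/\{\psi(1-\psi)\}$ is nonincreasing, by log-convexity of $\psi$.

Replacing the coordinates one at a time and using (10), we get $\Delta_0\le8e\,\mathcal D(\varphi)$. Thus (U3) holds with $H=8J+8e$, and it remains to bound $J$.

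For the Clayton copula, $\beta$ is bounded. The variable $\log R=\log\Gamma-\log V$ is log-concave, with variance bounded uniformly in $d$. Hence $J\le C_\theta$ by (11).

For the Gumbel copula, fix $r>0$ and put $y=r^a$. Given $V$, let $M$ be Poisson with mean $rV$. Then
$$
\mathbb P(R>r)=\mathbb P(M<d),\qquad rf_R(r)=d\,\mathbb P(M=d),\qquad\mathbb Ez^M=e^{-y(1-z)^a}.
$$
Differentiating the generating function and comparing coefficients gives Panjer's recursion
$$
d\,\mathbb P(M=d)=ay\sum_{i=0}^{d-1}\mathbb P(M=d-1-i)\prod_{l=1}^i\Big(1-\frac al\Big).
$$
Each product is at least $(1-a)/d$, so $rf_R(r)\ge ay(1-a)d^{-1}\mathbb P(R>r)$. Moreover, $\mathbb P(R\le r)\le\mathbb P(M\ge1)=1-e^{-y}$. It follows that
$$
\frac{\omega_R(r)}r\le\frac d{(1-a)\beta(r)} .
$$
Since $\beta$ is increasing, $J\le d/(1-a)$.

*The $t$-copula.* Take $Y=R\Theta$ with $\Theta\sim\mathcal N(0,P)$ and $R=(\nu/\chi_\nu^2)^{1/2}$. The estimate for $\omega_0$ gives
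$$
\mathbb E\sum_j(1+|Y_j|)\,|\partial_j\phi(Y)|\le C_\nu\mathcal D(\varphi).
$$
The variable $\log R$ is log-concave, so (11) yields $\Delta_1\le C_\nu\mathcal D(\varphi)$.

Let $m$ be the median of $R$, and let $R_0=R_0'$ have the law of $R$ given $R\le m$. We use the rotation argument of Maurey and Pisier (Pisier 1986). Join $\Theta$ to $\Theta'$ by $\Theta_s=\Theta\cos s+\Theta'\sin s$, where $s$ runs through a quarter turn. The vector $\Theta_s$ and its derivative in $s$ are independent copies of $\Theta$. Hence
$$
\Delta_0\le2m\,\mathbb E\sum_j|\partial_j\phi(R_0\Theta)|\le C_\nu\mathcal D(\varphi).
$$

*The Gaussian copula.* Take $R\sim\chi_d$ and $\Theta=P^{1/2}\xi$, with $\xi$ uniform on the unit sphere. The rows of $P^{1/2}$ are unit vectors, so $|\Theta_j|\le1$. The estimate for $\omega_0$ then gives
$$
\mathbb E\Big[(1+R)^{-1}\sum_j|\partial_j\phi(R\Theta)|\Big]\le C\mathcal D(\varphi).
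$$
The variable $R$ is log-concave with variance at most $1$, so $\omega_R\le\sqrt3$. For $r\ge\sqrt{2d}$ we have $-(\log f_R)'(r)\ge r/2$, and log-concavity gives $\omega_R(r)\le2/r$. Thus $(1+r)\omega_R(r)\le C\sqrt d$ for all $r$, and $\Delta_1\le C\sqrt d\,\mathcal D(\varphi)$.

Let $R_0=R_0'$ have the law of $R$ given $R\le m$, where the median $m$ is at most $\sqrt{2d}$. Join $\xi$ to $\xi'$ by the shortest arc, traversed at constant speed in unit time. The speed is less than $4$, and by rotation invariance the point at each time is uniform on the sphere. Therefore
$$
\Delta_0\le4m\,\mathbb E\sum_j|\partial_j\phi(R_0\Theta)|\le Cm(1+m)\,\mathcal D(\varphi)\le Cd\,\mathcal D(\varphi).
$$

Substituting these bounds in (12) proves Theorem 5.2. ∎
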